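\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\cK{\mathcal K}
\def\cH{\mathcal H}
\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\relu{\mathrm{ReLU}}
\def\pw{\epsilon_K(\bar t)}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Neural Approximation of Nonlinear Functionals\\ for Every Mercer Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how well neural networks approximate H\"older functionals on the unit ball of a reproducing kernel Hilbert space (RKHS) from point evaluations. For every Mercer kernel, we determine the optimal error of ReLU networks with $P$ parameters up to absolute constants: it is the packing radius of the ball at $P^2$ points, raised to the H\"older exponent. This follows from upper and lower bounds that hold for every sampling set and all widths and depths above an absolute threshold. They separate the error into a power function, a Gelfand width and a packing radius. The upper bound also holds for tanh networks. It removes the kernel regularity, the inverse Gram matrix and the exponential width from a theorem of Zhou, Suh, Cheng and Huo. For Sobolev, Gaussian and toroidal kernels we obtain explicit formulas for the optimal error up to constant factors.
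\end{abstract}

\section{Introduction}

This paper concerns the approximation of nonlinear functionals on an RKHS by neural networks that see finitely many values of the input function. Such functionals occur as regression maps for functional data and as solution maps of differential equations. Three resources are involved: the sampling points, the width and the depth. We ask what accuracy a given amount of each can deliver.

Zhou, Suh, Cheng and Huo \cite{ZSCH} gave an upper bound for H\"older continuous kernels. For an $s$-H\"older functional with constant $1$ and a set $\bar t$ of $N$ sampling points, their Theorem~5.1 provides a ReLU network of width at least $3^{N+3}(M+2)$ and depth $11L+2N+18$ with error at most
\begin{equation}\label{eq:old}
\pw^s+131\cdot 2^s\sqrt N\,C_G\,\bigl(M^2L^2\log_3(M+2)\bigr)^{-s/N}.
\end{equation}
Here $\pw$ is the power function, and $C_G$ grows with the norm of the inverse Gram matrix. Their tanh network has width at least $(5M)^N$. The second term of \eqref{eq:old} deteriorates as points are added. We replace it by terms that do not depend on $\bar t$, and we prove corresponding lower bounds.

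\subsection{Related Works}

\subsubsection{Networks with Functional Inputs}

Mhaskar and Hahm \cite{MH} obtained logarithmic rates for functionals on classes of finite smoothness. Functional multilayer perceptrons \cite{RC} first integrate the input against basis functions. Rates for their ReLU versions were proved by Song et al.\ \cite{SFCZ} and Shi et al.\ \cite{SFSZS}. For the Gaussian RKHS, and functionals that are H\"older in $L^2$, the rate in \cite{SFSZS} is $\exp(-c(\log P)^{1/(d+1)})$ with $P$ parameters.

On the negative side, Lanthaler and Stuart \cite{LS} showed that exponentially many parameters are needed when the input set contains suitable cubes. Lanthaler \cite{La} derived bit-complexity lower bounds from the metric entropy of the input set. The link between packings of a set and the size of its Lipschitz class goes back to Kolmogorov and Tikhomirov \cite{KT}. We know of no earlier result that determines the network error up to a constant factor for a general kernel, or for the Gaussian kernel.

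\subsubsection{Finite-Dimensional Approximation and Sampling}

On the cube $[0,1]^n$, Yarotsky \cite{Ya} found the optimal rate $P^{-2s/n}$. Shen, Yang and Zhang \cite{SYZ} found the rate $(W^2L^2\log W)^{-s/n}$ for width $W$ and depth $L$. Nagler \cite{Na} recently extended the latter to all smoothness orders, with bounded weights and constants polynomial in $n$. Applying such results to an RKHS ball means enclosing it in a cube, which discards its shape. We use only the one-dimensional case of \cite{SYZ}.

The choice of sampling points is a separate problem. Neumayer and Ullrich \cite{NU} compare the best power function with the Gelfand widths in every RKHS with bounded kernel. Our bounds hold for each sampling set, so they apply in particular to their designs.

\subsection{Problem Formulation}

Let $K\neq0$ be a Mercer kernel, that is, a continuous positive semidefinite kernel, on a compact metric space $\cX$. The unit ball $\cK$ of its RKHS $\cH_K$ is a compact, convex, symmetric subset of $C(\cX)$. Fix $0<s\le1$. We consider functionals $F:\cK\to\RR$ with
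\begin{equation}\label{eq:holder}
|F(f)-F(\tilde f)|\le\|f-\tilde f\|_\infty^s,\qquad f,\tilde f\in\cK .
\end{equation}
Other H\"older constants are obtained by scaling.

For $\sigma\in\{\relu,\tanh\}$, let $\cN_\sigma(W,L)$ be the class of fully connected networks with $L$ hidden layers of $W$ neurons, an affine output, and arbitrary real weights and biases. For $\bar t=\{t_1,\dots,t_N\}\subset\cX$ write $f(\bar t)=(f(t_1),\dots,f(t_N))$ and
\[
E_\sigma(\bar t,W,L)=\sup_{F\text{ as in }\eqref{eq:holder}}\ \inf_{G\in\cN_\sigma(W,L)}\ \sup_{f\in\cK}|F(f)-G(f(\bar t))| .
\]
Let $E^*(P)$ be the infimum of $E_{\relu}(\bar t,W,L)$ over all $\bar t,W,L$ for which the total number of parameters, $(N+1)W+(L-1)W(W+1)+W+1$, is at most $P$.

The answer involves three classical quantities. The \emph{power function} and the \emph{Gelfand widths} are
\begin{align*}
\pw&=\sup\{\|f\|_\infty: f\in\cK,\ f(\bar t)=0\},\\
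c_n&=\inf_{V\subset\cH_K,\ \dim V\le n}\ \sup\{\|f\|_\infty:f\in\cK,\ f\perp V\}.
\end{align*}
A set is \emph{$\rho$-separated} if its distinct points are at distance at least $\rho$. For a compact set $A$ in a normed space and a real $M\ge1$, the \emph{packing radius} is
\[
\delta_A(M)=\sup\{\rho>0: A\text{ contains a $\rho$-separated set of more than $M$ points}\},
\]
with $\sup\emptyset=0$. We write $\delta(M)$ for $\delta_\cK(M)$ in the uniform norm. It is within a factor $2$ of the least radius with which $\lfloor M\rfloor$ balls cover $\cK$.

The letters $c,C$ denote positive constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\sim y$ if $x/y\to1$.

\subsection{Main Contributions}

Our main result, Theorem~\ref{thm:general}, gives absolute constants $C_0,C$ such that
\[
E_\sigma(\bar t,W,L)\le \pw^s+c_{W-C_0}^{\,s}+C\,\delta(W^2L^2\log W)^s
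\]
for every Mercer kernel, every $\bar t$, and all $W,L\ge C_0$. For ReLU networks the reverse inequality holds up to an absolute factor, with $c_W$ in the second term and $\log(WL)$ in the third. When parameters are counted, these two discrepancies disappear:
\[
E^*(P)\asymp\delta(P^2)^s\qquad\text{for every Mercer kernel, with absolute constants.}
\]
The part of the lower bound that concerns $W$ and $L$ also holds when point evaluations are replaced by any number of trainable linear measurements.

We then evaluate the bounds for the five kernel families of \cite{ZSCH}. We obtain faster rates for the Gaussian kernel and both toroidal families, and we correct the Sobolev rate. For the inverse multiquadric kernel we show that the exponent of their ReLU bound has the right order.

\subsection{Organization of this work}

Section~\ref{sec:I} treats kernels on the cube, Section~\ref{sec:II} kernels on the torus, and Section~\ref{sec:III} general kernels. Section~\ref{sec:method} explains the method and states the supporting results. Section~\ref{sec:end} discusses limitations. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:main}.

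\section{Main Results I: RKHSs Induced by Specific Kernels}\label{sec:I}

In this section $\cX=[0,1]^d$. Here and in Section~\ref{sec:II}, the set $\bar t$ is arbitrary, $W,L\ge C_0$, $P$ exceeds an absolute constant, and the other constants depend only on the kernel.

\subsection{Functionals on Sobolev Space}

\begin{theorem}[Sobolev space]\label{thm:sob}
Let $\cH_K=W_2^r(\cX)$ with $r>d/2$. For both activations,
\[
E_\sigma(\bar t,W,L)\asymp \pw^s+W^{-s(r/d-1/2)}+\bigl(\log(WL)\bigr)^{-sr/d}.
\]
Moreover, $E^*(P)\asymp(\log P)^{-sr/d}$.
\end{theorem}

Thus additional depth stops improving the order of the error once $\log L$ reaches $W^{1-d/(2r)}$.

\begin{remark}\label{rem:sob}
Theorem~3.3(ii) of \cite{ZSCH} states a ReLU rate equivalent to $(\log P/\log\log P)^{-s(2r-d)/d}$. For $r\le d$ our rate is faster. For $r>d$ our lower bound shows that the stated rate cannot hold. Its proof uses $\pw\le Cm^{d-2r}$ on a grid of $N=(m+1)^d$ points, whereas $\pw\ge c_N\asymp m^{d/2-r}$.
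\end{remark}

\subsection{Functionals Induced by the Inverse Multiquadric Kernel}

\begin{theorem}[Inverse multiquadric kernel]\label{thm:imq}
Let $K(x,y)=(\varsigma^2+|x-y|^2)^{-\beta}$ with $\varsigma,\beta>0$, and put $\Theta=\min\{W^{1/d},(\log(WL))^{1/(d+1)}\}$. For both activations,
\[
c\bigl(\pw^s+e^{-Cs\Theta}\bigr)\le E_\sigma(\bar t,W,L)\le C\bigl(\pw^s+e^{-cs\Theta}\bigr).
\]
Moreover, $\log(1/E^*(P))\asymp s(\log P)^{1/(d+1)}$ as $P\to\infty$.
\end{theorem}

\subsection{Functionals Induced by the Gaussian Kernel}

Given a positive square-summable family $(a_j)$, let $\tau_n^2$ be the sum of the $a_j^2$ after the $n$ largest are removed. For $M>1$ define $\eta(M)$ by
\begin{equation}\label{eq:eta}
\Phi(\eta(M))=\log M,\qquad\text{where }\ \Phi(\rho)=\sum_j\max\{0,\log(a_j/\rho)\}.
\end{equation}

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let $K(x,y)=e^{-|x-y|^2/(2\varsigma^2)}$. Define $\tau_n$ and $\eta$ from the family $a_\alpha=(4\varsigma)^{-|\alpha|}(\alpha!)^{-1/2}$, $\alpha\in\NN_0^d$. Then
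\[
c\bigl(\pw+\tau_W+\eta(W^2L^2)\bigr)^s\le E_{\relu}(\bar t,W,L)\le C\bigl(\pw+\tau_{W-C_0}+\eta(W^2L^2)\bigr)^s,
\]
and the upper bound also holds for tanh. Here $\log(1/\tau_n)\sim(d!\,n)^{1/d}(\log n)/(2d)$. Moreover,
\[
E^*(P)\asymp\eta(P^2)^s=\exp\Bigl(-s(\kappa_d+o(1))(\log P)^{\frac1{d+1}}(\log\log P)^{\frac d{d+1}}\Bigr),
\]
where $\kappa_d=\bigl(2(d+1)!/(2d+2)^d\bigr)^{1/(d+1)}$.
\end{theorem}

\subsection{Comparison with Existing Approximation Results}

Table~\ref{tab} inverts these rates. The Gaussian entry also improves the bound $O(u^{d+1})$ of \cite{SFSZS} by the factor $(\log u)^d$. It does so for a larger class of functionals, since H\"older continuity in $L^2$ implies H\"older continuity in the uniform norm.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\caption{The logarithm of the number of ReLU parameters for accuracy $\varepsilon=e^{-u}$.}\label{tab}
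\begin{tabular}{|l|c|c|}
\hline
Kernel & Stated in \cite{ZSCH} & Optimal value\\ \hline
Sobolev (see Remark~\ref{rem:sob}) & $O\bigl(u\,\varepsilon^{-d/(s(2r-d))}\bigr)$ & $\asymp\varepsilon^{-d/(sr)}$\\ \hline
Inverse multiquadric & $O(u^{d+1})$ & $\asymp (u/s)^{d+1}$\\ \hline
Gaussian & $O\bigl((u/\log u)^{d+2}\bigr)$ & $\sim\dfrac{2^{d-1}}{(d+1)!}\dfrac{(u/s)^{d+1}}{(\log u)^d}$\\[4pt] \hline
\end{tabular}
\end{table}

\section{Main Results II: Functionals on the Torus}\label{sec:II}

Let $\cX=\TT^p=\RR^p/(2\pi\ZZ)^p$ and $K(x,y)=\sum_{j\in\ZZ^p}\theta_je^{ij\cdot(x-y)}$. Denote by $\omega_p$ the volume of the Euclidean unit ball of $\RR^p$.

\begin{theorem}[Exponential spectral decay]\label{thm:exp}
Let $\theta_j=a^{\|j\|}$ with $0<a<1$. Put $b=\frac12\log(1/a)$ and $\kappa=(2(p+1)b^p/\omega_p)^{1/(p+1)}$. Then
\[
E_{\relu}(\bar t,W,L)\asymp\pw^s+W^{\frac{s(p-1)}{2p}}e^{-sb(W/\omega_p)^{1/p}}+e^{-s\kappa(\log(WL))^{1/(p+1)}},
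\]
and the upper bound also holds for tanh. Moreover, $E^*(P)\asymp e^{-s\kappa(\log P)^{1/(p+1)}}$.
\end{theorem}

\begin{theorem}[Polynomial spectral decay]\label{thm:poly}
Let $\theta_j=(1+\|j\|^2)^{-\gamma}$ with $\gamma>p/2$. For both activations,
\[
E_\sigma(\bar t,W,L)\asymp\pw^s+W^{-s(\gamma/p-1/2)}+\bigl(\log(WL)\bigr)^{-s\gamma/p}.
\]
Moreover, $E^*(P)\asymp(\log P)^{-s\gamma/p}$.
\end{theorem}

The corresponding ReLU rates in \cite{ZSCH} are $(\log P)^{-s/(2p+2)}$ and $(\log P/\log\log P)^{-s/(2p)}$. There the smoother kernel has the weaker guarantee. The optimal rates are ordered the other way.

\section{Main Results III: Functionals on General RKHSs}\label{sec:III}

The following theorem needs no regularity of $K$ beyond continuity, and the Gram matrix of $\bar t$ may be singular.

\begin{theorem}[General RKHSs]\label{thm:general}
There are absolute constants $C_0\in\NN$ and $c,C>0$ such that the following hold for every Mercer kernel, every $s\in(0,1]$, every finite $\bar t\subset\cX$, and all integers $W,L\ge C_0$.
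\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Upper bound.} For both activations,
\[
E_\sigma(\bar t,W,L)\le\pw^s+c_{W-C_0}^{\,s}+C\,\delta(W^2L^2\log W)^s .
\]
\item[\textnormal{(ii)}] \textbf{Lower bound.} With $M_{\relu}=W^2L^2\log(WL)$ and $M_{\tanh}=W^6L^4$,
\[
E_\sigma(\bar t,W,L)\ge c\bigl(\pw^s+c_W^{\,s}+\delta(M_\sigma)^s\bigr).
\]
\end{enumerate}
Without its first term, \textnormal{(ii)} remains true when $f(\bar t)$ is replaced by finitely many continuous linear functionals on $\cH_K$, whose number and choice may depend on $F$.
\end{theorem}

The first term is the information lost by sampling. The second is the information lost in a first layer of $W$ neurons, which no depth can recover. The third reflects the number of function values that the network can store.

\begin{corollary}[Exact order for every kernel]\label{cor:exact}
For every Mercer kernel and every $s\in(0,1]$, the following hold.
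\begin{enumerate}
\item[\textnormal{(i)}] If $W\ge C_0$ and $C_0\le L\le W^q$, then for every $\bar t$,
\[
E_{\relu}(\bar t,W,L)\asymp\pw^s+\delta(W^2L^2\log W)^s,
\]
with constants depending only on $q$.
\item[\textnormal{(ii)}] If $P$ exceeds an absolute constant, then $E^*(P)\asymp\delta(P^2)^s$ with absolute constants.
\end{enumerate}
\end{corollary}

\section{Overview of Method and Proof Strategy}\label{sec:method}

A network with $WL$ neurons can store about $M=W^2L^2\log W$ values. However, it has too few neurons to compare its input with each of the $M$ centers of an optimal covering. A grid is easy to search, but it can have far too many cells. We resolve this with three ideas:
\begin{enumerate}
\item an optimal covering can be replaced by a sum of twelve small codebooks, at the cost of a constant factor in the radius;
\item these sums can be ordered along a Lipschitz curve, which makes storage a one-dimensional problem;
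\item every overhead is a fixed power of one local packing number, and such a power costs only another constant factor in the radius.
\end{enumerate}
Sums of codebooks are the multistage quantizers of Juang and Gray \cite{JG}, and we build each one by the farthest-point rule of Gonzalez \cite{Go}. Reduction to one variable is familiar on the cube \cite{SH,SYZ}. The point here is that all losses can be bounded independently of the set, the norm and the dimension.

In this section $A$ is a compact, convex, symmetric set in a normed space with closed unit ball $B$. We fix $\lambda=2^{12}$ and put $\rho_0=\max_{x\in A}\|x\|$.

\subsection{Packing Radii of Convex Sets}

\begin{lemma}\label{lem:product}
Let $\rho_1\ge\dots\ge\rho_m>0$. Let $S_j\subset\lambda A$ be finite and $\rho_j$-separated, and suppose $S_j\subset\lambda\rho_{j-1}B$ for $j\ge2$. Then $A\cap\operatorname{span}(S_1\cup\dots\cup S_m)$ contains a $\frac13(4\lambda)^{-m}\rho_m$-separated set of $\prod_j|S_j|$ points.
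\end{lemma}

The \emph{local packing number} $D_A(\rho)$ is the largest size of a $\rho$-separated subset of $\lambda(A\cap\rho B)$. It bounds the number of measurements needed at scale $\rho$.

\begin{lemma}\label{lem:norming}
For $\rho>0$ there are at most $D_A(\rho)$ linear functionals $\psi_l$ of norm one such that
\[
\|x\|\le2\max\bigl\{\rho,\ \max_l|\psi_l(x)|\bigr\},\qquad x\in\lambda A .
\]
For $A=\cK$, they can be taken to be point evaluations.
\end{lemma}

Let $g_n$ be the infimum of $\pw$ over sets of at most $n$ points. Then $c_n\le g_n\le\delta(1)$, and $g_n\to0$ by Lemma~\ref{lem:norming}.

\begin{lemma}\label{lem:gain}
Let $M\ge1$ and let $m,n$ be positive integers.
\begin{enumerate}
\item[\textnormal{(i)}] $\delta_A(M)\le3(4\lambda)^2\,\delta_A(2M)$.
\item[\textnormal{(ii)}] $\min\{\delta(M),g_{n-1}\}\le\Gamma_m\,\delta(Mn^m)$, where $\Gamma_m=6(4\lambda)^{m+1}$. In particular, $g_{n-1}\le\Gamma_m\delta(n^m)$.
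\end{enumerate}
\end{lemma}

By (i), an absolute factor in the argument of $\delta_A$ changes its value by at most an absolute factor. We use this without further comment.

\subsection{Multistage Codebooks}

\begin{lemma}\label{lem:code}
Let $0<\rho\le\rho_0$, and let $Q,k$ be positive integers. There are radii $\rho_0\ge\rho_1\ge\dots\ge\rho_k\ge\rho$ and sets $S_j\subset A_j:=2^{j-1}A\cap\rho_{j-1}B$ such that, for $1\le j\le k$:
\begin{enumerate}
\item[\textnormal{(i)}] $S_j$ is $\rho_j$-separated and $|S_j|\le Q$;
\item[\textnormal{(ii)}] every $z\in A_j$ has an $x\in S_j$ with $\|z-x\|\le\rho_j$, and then $z-x\in A_{j+1}$;
\item[\textnormal{(iii)}] $\rho_{j-1}\le Q\rho_j$;
\item[\textnormal{(iv)}] if $\rho_k>\rho$, then $A_j$ contains a $\rho_j$-separated set $S_j^+$ of $Q+1$ points.
\end{enumerate}
\end{lemma}

The same codebooks serve in the lower bound. The usual VC-dimension argument \cite{Ya} weakens as $N$ grows, because the first layer has $NW$ weights. We avoid this by finding a nearly optimal packing inside a subspace of small dimension.

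\begin{lemma}\label{lem:lowdim}
Suppose $A\ne\{0\}$. For every positive integer $Q$, the set $A$ contains $(Q+1)^6$ points that are $c\,\delta_A(Q^6)$-separated and span a space of dimension at most $6(Q+1)$. Here $c>0$ is absolute.
\end{lemma}

\subsection{The Finite-Dimensional Approximation Theorem}

As in \cite{ZSCH}, we first replace $f$ by its kernel interpolant. We then project the interpolant onto a nearly optimal subspace for $c_n$ and apply the following result.

\begin{theorem}\label{thm:core}
There are absolute constants $w_0\in\NN$ and $C$ with the following property. Let $\|\cdot\|$ be any norm on $\RR^n$, and let $A\subset\RR^n$ be compact, convex and symmetric. Let $F:A\to\RR$ satisfy $|F(x)-F(y)|\le\|x-y\|^s$. For both activations and all integers $w,L\ge w_0$, there is $G\in\cN_\sigma(n+w,L)$ with
\[
\sup_{z\in A}|F(z)-G(z)|\le C\,\delta_A(w^2L^2\log w)^s .
\]
\end{theorem}

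\section{Remarks, Conclusions and Future Work}\label{sec:end}

We have determined the optimal error of ReLU networks on every RKHS with a Mercer kernel, in terms of the number of parameters. We have also determined it in terms of sampling set, width and depth whenever the depth is polynomial in the width. Neither the number of sampling points nor the conditioning of the Gram matrix limits the accuracy attainable at a given width and depth.

Some limitations remain. The absolute constants are very large, and we have not tried to reduce them. In particular, we need depth at least $C_0$, whereas the tanh networks of \cite{ZSCH} have two hidden layers. We do not bound the weights, and the conditioning of the Gram matrix does affect the weights of the first layer.

Theorem~\ref{thm:general} also leaves three gaps for general kernels. The first is the shift from $c_W$ to $c_{W-C_0}$. The second is between $\log W$ and $\log(WL)$ at superpolynomial depth, which is open even on the cube \cite{Na}. The third is the larger value of $M_{\tanh}$, which comes from the VC-dimension bound for sigmoidal networks. None of them affects Corollary~\ref{cor:exact} or the Sobolev rates.

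\appendix
\section*{Appendix}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:product}]
Put $\vartheta=1/(4\lambda)$, so that $\lambda\sum_{j\ge1}\vartheta^j\le1/3$. The points $\sum_j\vartheta^jx_j$ with $x_j\in S_j$ therefore lie in $A$. If two tuples first differ at index $j$, the corresponding points are at distance at least
\[
\vartheta^j\rho_j-2\lambda\rho_j\sum_{i>j}\vartheta^i\ge\tfrac13\vartheta^j\rho_j\ge\tfrac13\vartheta^m\rho_m .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:norming}]
Suppose $\psi_1,\dots,\psi_{i-1}$ have been chosen. If some $x_i\in\lambda A$ satisfies $\|x_i\|=2\rho$ and $|\psi_l(x_i)|\le\rho$ for all $l<i$, choose $\psi_i$ of norm one with $|\psi_i(x_i)|=2\rho$. In $C(\cX)$ a point evaluation will do. For $l<i$ we have $\|x_l-x_i\|\ge|\psi_l(x_l)|-|\psi_l(x_i)|\ge\rho$, and every $x_i$ lies in $\lambda(A\cap\rho B)$. So the process stops after at most $D_A(\rho)$ steps.

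Now let $x\in\lambda A$ with $\|x\|>2\rho$. The point $2\rho x/\|x\|$ lies in $\lambda A$ and cannot be chosen. Hence $|\psi_l(x)|>\|x\|/2$ for some $l$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gain}]
(i) Let $0<\rho<\delta_A(M)$, so that $\rho\le2\rho_0$. Take a $\rho$-separated set $S_1\subset A$ of more than $M$ points, and $S_2=\{x,-x\}\subset A$ with $\|x\|=\rho/2$. Lemma~\ref{lem:product} gives $\delta_A(2M)\ge\frac13(4\lambda)^{-2}\rho$.

(ii) Let $0<2\rho<\min\{\delta(M),g_{n-1}\}$ and $D=D_\cK(\rho)$. Lemma~\ref{lem:norming} gives $g_D\le2\rho<g_{n-1}$, so $D\ge n$. Apply Lemma~\ref{lem:product}, with all radii equal to $\rho$, to a $\rho$-separated subset of $\cK$ of more than $M$ points followed by $m$ copies of a set realizing $D$. This gives $\delta(Mn^m)\ge\frac13(4\lambda)^{-m-1}\rho$. The last assertion is the case $M=1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:code}]
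Given $\rho_{j-1}$, start from $S_j=\{0\}$. While $|S_j|<Q$ and the covering radius $\max_{z\in A_j}\operatorname{dist}(z,S_j)$ exceeds $\rho$, add a point attaining this maximum. Let $\rho_j$ be the larger of $\rho$ and the final covering radius. Then $\rho\le\rho_j\le\rho_{j-1}$, and (ii) holds.

Each point, when added, is at distance at least $\rho_j$ from the earlier ones. This gives (i). The set $A_j$ contains a segment of length $2\rho_{j-1}$, which is covered by $Q$ balls of radius $\rho_j$. This gives (iii). If $\rho_k>\rho$, then $\rho_j>\rho$, so $|S_j|=Q$. Adding one more farthest point gives (iv).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lowdim}]
Apply Lemma~\ref{lem:code} with $k=6$ and $\rho=\delta_A(Q^6)/3\le\rho_0$. By (ii), every point of $A$ is within $\rho_6$ of $S_1+\dots+S_6$, a set of at most $Q^6$ points. Hence $\rho_6\ge\delta_A(Q^6)/2>\rho$. Now apply Lemma~\ref{lem:product} to $S_1^+,\dots,S_6^+$.
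\end{proof}

\section{Proof of Main Results}\label{app:main}

We use three known facts. Their constants are absolute, as are all unspecified constants in Sections~\ref{app:core} and~\ref{app:general}.

\begin{enumerate}
\item[(F1)] Let $h$ be $\Lambda$-Lipschitz on $[0,1]$ and let $u,v\in\NN$. Some ReLU network of width $81(u+2)$ and depth $11v+20$ approximates $h$ uniformly within $131\Lambda/(u^2v^2\log_3(u+2))$ \cite[Theorem~1.1]{SYZ}. Thus any sufficiently large width $w'$ and depth $L'$ achieve error $C\Lambda/(w'^2L'^2\log w')$.
\item[(F2)] For an architecture with $P$ parameters, $U$ neurons and $L$ hidden layers, the class of sets $\{G>0\}$ has VC dimension at most $C\min\{PL\log P,P^2\}$ for ReLU \cite{BHLM,GJ}, and at most $CP^2U^2$ for tanh \cite{KM}.
\item[(F3)] An $s$-H\"older function with constant $1$ on a subset of a normed space extends to the whole space with the same constant, by McShane's formula $\inf_y\{F(y)+\|x-y\|^s\}$.
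\end{enumerate}

\subsection{The Finite-Dimensional Theorem}\label{app:core}

\begin{proof}[\bf Proof of Theorem~\ref{thm:core}]
We first treat ReLU, and write $y_+=\max\{y,0\}$. Put
\[
k=12,\qquad M=w^2L^2\log w,\qquad\rho=4(4\lambda)^{90}\delta_A(M).
\]
It suffices to achieve error $C\rho^s$. If $\rho\ge\rho_0$, the constant $F(0)$ does so. Assume therefore that $0<\rho<\rho_0$. After adding a constant, $0\le F\le R$ on $A$ for some $R$. By (F3) and truncation, we may assume that $F$ is defined on $\RR^n$, with the same H\"older constant and values in $[0,R]$.

\medskip\noindent\emph{Step 1: Codebooks.}
Let $D=D_A(\rho)$, realized by a set $S$. If $D^{78}>M$, Lemma~\ref{lem:product} applied to $78$ copies of $S$ would give $\delta_A(M)\ge\frac13(4\lambda)^{-78}\rho$, which is false. Hence $Q=\lfloor(M/D^{78})^{1/12}\rfloor$ is at least $1$.

Apply Lemma~\ref{lem:code} with these $\rho,Q,k$. Suppose $\rho_k>\rho$. Then Lemma~\ref{lem:product} applies to $S_1^+,\dots,S_{12}^+$ followed by $78$ copies of $S$. It gives $(Q+1)^{12}D^{78}>M$ points of $A$ that are $\frac43\delta_A(M)$-separated, a contradiction. So $\rho_k=\rho$. With $T=D^{12}$, the inequality $Q^{12}D^{78}\le M$ yields
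\begin{equation}\label{eq:budget}
TQ^2D\le M^{1/6},\qquad T^2Q^{12}\le M .
\end{equation}

\medskip\noindent\emph{Step 2: Addresses.}
Join two points of $S_j$ if their distance is at most $2\rho_j$. This graph is connected, because the closed $\rho_j$-balls around its vertices cover the connected set $A_j\supset S_j$. A walk around a spanning tree visits all vertices in at most $2Q-2$ steps. Let $\ell_j(x)\in\{0,\dots,2Q-2\}$ be the time of the first visit to $x$. Then
\[
\|x-x'\|\le2\rho_j|\ell_j(x)-\ell_j(x')|,\qquad x,x'\in S_j .
\]
Give $\mathbf x=(x_1,\dots,x_k)\in S_1\times\dots\times S_k$ the integer address
\[
I(\mathbf x)=\sum_{j=1}^k(4Q)^{k-j}\ell_j(x_j)\in[0,J],\qquad J=(4Q)^k .
\]
Suppose $\mathbf x$ and $\mathbf x'$ first differ at $j$, and let $\Delta=|\ell_j(x_j)-\ell_j(x_j')|\ge1$. The later terms change the address by at most $(2Q-2)(4Q)^{k-j}/(4Q-1)\le\frac12(4Q)^{k-j}$. Hence $|I(\mathbf x)-I(\mathbf x')|\ge\frac12\Delta(4Q)^{k-j}$. For $i>j$ the points $x_i,x_i'$ have norm at most $\rho_j$, and $\rho_j\le Q^{k-j}\rho$ by Lemma~\ref{lem:code}(iii). Therefore
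\[
\Bigl\|\sum_ix_i-\sum_ix_i'\Bigr\|\le2k\Delta\rho_j\le48\rho\,|I(\mathbf x)-I(\mathbf x')| .
\]
Distinct tuples have addresses at least $1$ apart. So the map $I(\mathbf x)\mapsto F(\sum_ix_i)$ is well defined and $(48\rho)^s$-Lipschitz. Extend it to a function $h$ on $[0,J]$ with the same Lipschitz constant.

\medskip\noindent\emph{Step 3: Encoders.}
A continuous map cannot return a correct integer address everywhere. We build $T$ encoders, each with a flag that certifies its output.

Fix $x\in S_j$. The points $(\rho/\rho_j)(x'-x)$, with $x'\in S_j$ and $\|x'-x\|\le12\rho_j$, are $\rho$-separated. They lie in $2^jA\cap12\rho B\subset\lambda(A\cap\rho B)$. So there are at most $D$ such $x'$, including $x$. We may thus color $S_j$ greedily with $D$ colors so that distinct points of one color are more than $12\rho_j$ apart.

Let $\gamma_j:\RR\to A_j$ be the piecewise linear curve with $\gamma_j(\ell_j(x))=x$ for $x\in S_j$, constant beyond the extreme labels. It is an affine function of the numbers $(\,\cdot-\ell_j(x))_+$, $x\in S_j$. Let $\psi_l$ be the at most $D$ functionals of Lemma~\ref{lem:norming}.

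Fix $\chi\in\{1,\dots,D\}^k$ and $z\in A$. Put $z_1=z$. For $j=1,\dots,k$, with $x$ running over the points of $S_j$ of color $\chi_j$, define
\begin{align*}
e_{j,x}&=\sum_l\sum_\pm\bigl(\pm\psi_l(z_j-x)/\rho_j-1\bigr)_+,&
\mu_j&=\sum_x(1-e_{j,x})_+,\\
\pi_j&=\sum_x\ell_j(x)\bigl[(2-e_{j,x})_+-(1-e_{j,x})_+\bigr],&
z_{j+1}&=z_j-\gamma_j(\pi_j).
\end{align*}
The encoder returns an address and a flag,
\[
I_\chi=\sum_j(4Q)^{k-j}\pi_j,\qquad u_\chi=\Bigl(\sum_j\mu_j-k+1\Bigr)_+ .
\]
By induction $z_j\in2^{j-1}A$, so $z_j-x\in\lambda A$. If $e_{j,x}<2$, then $|\psi_l(z_j-x)|<3\rho_j$ for all $l$, and Lemma~\ref{lem:norming} gives $\|z_j-x\|\le6\rho_j$. By the coloring, this happens for at most one $x$. Thus $0\le\mu_j\le1$. If $\mu_j>0$, there is a unique $x_j$ with $e_{j,x_j}<1$, and then $\pi_j=\ell_j(x_j)$ and $z_{j+1}=z_j-x_j$. Since $u_\chi>0$ forces every $\mu_j>0$, we conclude that
\begin{equation}\label{eq:sound}
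u_\chi>0\ \Longrightarrow\ I_\chi=I(\mathbf x)\text{ for some $\mathbf x$ with }\Bigl\|z-\sum_jx_j\Bigr\|\le6\rho .
\end{equation}
Conversely, Lemma~\ref{lem:code}(ii) gives $x_j\in S_j$ with $\|z-x_1-\dots-x_j\|\le\rho_j$ for all $j$. Let $\chi$ list their colors. Then, inductively, $e_{j,x_j}=0$ and $\mu_j=1$ for all $j$. So every $z\in A$ has some $\chi$ with $u_\chi=1$.

\medskip\noindent\emph{Step 4: Combining the encoders.}
In Step 5 we choose a network $\phi$ with
\begin{equation}\label{eq:phi}
\sup_{[0,J]}|\phi-h|\le C\rho^s .
\end{equation}
Number the encoders $1,\dots,T$, and put $y_i=\phi(I_i)$. By \eqref{eq:sound} and \eqref{eq:phi}, $|y_i-F(z)|\le\zeta:=(C+6)\rho^s$ whenever $u_i>0$. With $U_0=0$ and $U_i=u_1+\dots+u_i$, define
\[
G(z)=\sum_{i=1}^T\bigl[(y_i-RU_{i-1})_+-(y_i-RU_i)_+\bigr].
\]
The $i$th term vanishes if $u_i=0$, and it is nondecreasing in $y_i$. If all $y_i$ are replaced by one value $y$, the sum telescopes to $y_+-(y-RU_T)_+$. Taking $y=F(z)+\zeta$ gives $G(z)\le F(z)+\zeta$. Taking $y=F(z)-\zeta$, and using $RU_T\ge R\ge F(z)$, gives $G(z)\ge F(z)-\zeta$.

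\medskip\noindent\emph{Step 5: Width and depth.}
All intermediate quantities are bounded on $A$. One neuron can therefore carry such a quantity through a layer, by $y=(y+Y)_+-Y$ with $Y$ large, as in the register model of \cite{KL}. We reserve $n$ neurons per layer to carry $z$. The vectors $z_j$ are not stored. Instead we store the $2k$ numbers $\pi_j,\mu_j$ and use
\begin{equation}\label{eq:recompute}
\psi_l(z_j-x)=\psi_l(z-x)-\sum_{i<j}\psi_l(\gamma_i(\pi_i)).
\end{equation}
The right side is an affine function of $z$ and of at most $kQ$ ReLUs of stored numbers.

An encoder can now be implemented in two ways. In parallel, each stage takes three layers, with at most $kQ$, $2QD$ and $2Q$ computing neurons. This uses $O(1)$ layers and $O(QD)$ unreserved neurons per layer. Serially, we add one ReLU term per layer. One register accumulates \eqref{eq:recompute}, a second accumulates $e_{j,x}$ over $l$, and the registers for $\pi_j,\mu_j$ accumulate over $x$. This uses $O(Q^2D)$ layers and $O(1)$ unreserved neurons per layer.

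Suppose $w\ge L$. Then $M\le w^5$, and \eqref{eq:budget} gives $TQ^2D\le w^{5/6}$. Run all encoders side by side in parallel form, using $O(1)$ layers and $O(w^{5/6})$ unreserved neurons per layer. Then run $T$ copies of $\phi$ side by side, each of width $w'=\lfloor w/T\rfloor-1$ and depth $L'=\lfloor L/2\rfloor$, and carry the $T$ flags. One more layer of $2T$ neurons gives $G$. Note that $w'\ge w/(2T)\ge w^{1/6}/2$.

Suppose $L>w$. Then $TQ^2D\le L^{5/6}$. For $i=1,\dots,T$ in turn, run encoder $i$ serially, apply $\phi$, and update two registers holding $U_i$ and the partial sum of $G$. Give $\phi$ width $w'=\lfloor w/2\rfloor$ and depth $L'=\lfloor L/(2T)\rfloor$, so that $L'\ge L/(4T)\ge L^{1/6}/4$. The copies of $\phi$ take at most $L/2$ layers, and everything else takes $O(L^{5/6})$ layers.

In both cases, for $w_0$ large enough, the network has width at most $n+w$ and depth at most $L$. Any remaining layers carry the output. Also, in both cases, \eqref{eq:budget} gives
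\[
w'^2L'^2\log w'\ge cM/T^2\ge c\,4^{-12}J .
\]
The function $h(J\,\cdot)$ is $J(48\rho)^s$-Lipschitz on $[0,1]$. So (F1) provides $\phi$ of this size satisfying \eqref{eq:phi}. This proves the theorem for ReLU.

\medskip\noindent\emph{Step 6: Tanh networks.}
We follow the simulation idea of \cite{ZLZ}. Uniformly on compact sets, as $\xi\downarrow0$,
\begin{gather*}
\frac{\tanh(\tanh(\xi y))}{\xi}\to y,\qquad
\frac{\tanh(\xi y)}{\xi}\cdot\frac{1+\tanh(y/\xi)}2\to y_+,\\
\frac{\tanh(1+\xi y)+\tanh(1-\xi y)-2\tanh1}{\xi^2\tanh''(1)}\to y^2 .
\end{gather*}
A product is a difference of two squares. So two tanh layers approximate a ReLU neuron arbitrarily well with four neurons each, and a reserved neuron with one each. Apply the ReLU result with $\lfloor w/4\rfloor$ and $\lfloor L/2\rfloor$, after enlarging $w_0$, and make these replacements layer by layer. By uniform continuity, the added error on $A$ is as small as we wish.
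\end{proof}

\subsection{General Kernels}\label{app:general}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} Let $\Pi_{\bar t}$ be the orthogonal projection of $\cH_K$ onto the span of the $K(\cdot,t_i)$. Then $\Pi_{\bar t}f$ is a linear function of $f(\bar t)$. For $f\in\cK$, the difference $f-\Pi_{\bar t}f$ lies in $\cK$ and vanishes on $\bar t$.

Let $V$ attain the infimum defining $c_n$ within $\xi>0$, and let $\Pi_V$ be the orthogonal projection onto $V$. The point $z=\Pi_V\Pi_{\bar t}f$ lies in $A=\cK\cap V$, and $\|f-z\|_\infty\le\pw+c_n+\xi$. Apply Theorem~\ref{thm:core} to $F|_A$ in the space $(V,\|\cdot\|_\infty)$, and absorb the linear map $f(\bar t)\mapsto z$ into the first layer. Since $\delta_A\le\delta$ and $\xi$ is arbitrary,
\begin{equation}\label{eq:split}
E_\sigma(\bar t,W,L)\le\pw^s+c_n^{\,s}+C\delta(w^2L^2\log w)^s\qquad\text{if } n+w\le W\text{ and } w,L\ge w_0 .
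\end{equation}
Put $C_0=\max\{2w_0,8\}$, $M=W^2L^2\log W$ and $v=\lfloor W/2\rfloor$. Since $(v+1)^4\ge W^2\log W$, Lemma~\ref{lem:gain}(ii) gives
\[
\min\{\delta(L^2),g_v\}\le\Gamma_4\,\delta(M).
\]
If the minimum is $g_v$, use \eqref{eq:split} with $n=w=v$ and $c_v\le g_v$. If it is $\delta(L^2)$, use \eqref{eq:split} with $n=W-C_0$ and $w=C_0$. Either choice proves (i).

\medskip\noindent\emph{Lower bound.} It suffices to bound the error below by a multiple of each term separately. Take $F(f)=\|f\|_\infty^s$. If a network gives the same output for $f$ and $0$, its error is at least $\frac12\|f\|_\infty^s$. This happens when $f(\bar t)=0$. It also happens when $f$ is annihilated by the $W$ linear functionals that feed the first hidden layer. So the error is at least $\frac12\max\{\pw,c_W\}^s$.

For the third term write $M=M_\sigma$, so that $M\le(WL)^6$. Let $H$ be a large absolute constant and $Q=\lceil(HM)^{1/6}\rceil$. Lemma~\ref{lem:lowdim} gives a $\rho$-separated set $Z\subset\cK$ with
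\[
|Z|>HM,\qquad\rho=c\,\delta(Q^6),\qquad\dim\operatorname{span}Z\le18H^{1/6}WL .
\]
In linear coordinates on $\operatorname{span}Z$, the measurements can be absorbed into the first layer, whatever they are. All networks under consideration therefore restrict to a single architecture with at most $CH^{1/6}W^2L$ parameters. By (F2), its VC dimension is at most $CH^{1/3}M$, with $C$ independent of $H$. Fix $H$ so that this is less than $HM$.

Then some $Z'\subset Z$ is not the set of points of $Z$ at which a network is positive. Put $F=\rho^s/2$ on $Z'$ and $F=-\rho^s/2$ on $Z\setminus Z'$, and extend $F$ by (F3). Every network has error at least $\rho^s/2$ at some point of $Z$. Finally, $Q^6\le64HM$ gives $\rho\ge c\,\delta(M)$. The arguments for the last two terms used only the linearity and continuity of the measurements, which proves the final assertion.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:exact}]
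(i) The lower bound follows from $\log(WL)\le(q+1)\log W$. For the upper bound, let $v=\lfloor W/2\rfloor$ and $m=\lceil4q+6\rceil$. Then $(v+1)^m\ge W^{m/2}\ge W^2L^2\log W$. Lemma~\ref{lem:gain}(ii) gives $c_v\le\Gamma_m\delta(W^2L^2\log W)$. Now use \eqref{eq:split} with $n=w=v$.

(ii) By (F2), an architecture with at most $P$ parameters shatters no set of more than $CP^2$ inputs. The preceding sign argument gives $E^*(P)\ge\frac12\delta(CP^2)^s\ge c\,\delta(P^2)^s$.

For the upper bound put $\rho=\Gamma_8\delta(P^2)$, and let $n\ge1$ be minimal with $g_n\le\rho$. We claim that
\[
n^8\le P^2\qquad\text{and}\qquad\delta(P^2/n^8)\le\rho .
\]
This is clear if $n=1$. Otherwise $g_{n-1}>\rho$. The first inequality then follows from $g_{n-1}\le\Gamma_8\delta(n^8)$, and the second from Lemma~\ref{lem:gain}(ii) with $M=P^2/n^8$.

Choose at most $n$ points with $\pw\le2\rho$, and put $W=n+C_0$. A network of depth $L$ then has at most $C_1n^2L$ parameters, with $C_1$ absolute. Take $L=\lfloor P/(C_1n^2)\rfloor$. Since $n^2\le\sqrt P$, for large $P$ we have $L\ge C_0$ and $L^2\ge cP^2/n^4\ge cP^2/n^8$. Each term in Theorem~\ref{thm:general}(i) is now at most $C\rho^s$.
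\end{proof}

\subsection{Specific Kernels}

By Theorem~\ref{thm:general} and Corollary~\ref{cor:exact}, it remains to estimate $c_n$ and $\delta(M)$. Constants may now depend on the kernel. Bounded ranges of $n$ and $M$ only affect these constants.

\begin{proof}[\bf Proof of Theorems~\ref{thm:sob} and~\ref{thm:poly}]
On the cube or torus of dimension $d$, the embedding $W_2^r\hookrightarrow C$ has dyadic entropy numbers of order $n^{-r/d}$ and approximation numbers of order $n^{1/2-r/d}$; see \cite[Section~3.3]{ET}. For operators on a Hilbert space, approximation and Gelfand numbers agree. Thus $\delta(M)\asymp(\log M)^{-r/d}$ for $M\ge2$, and $c_n\asymp(n+1)^{1/2-r/d}$. Every argument of $\delta$ in Theorem~\ref{thm:general} has logarithm of order $\log(WL)$. The space in Theorem~\ref{thm:poly} is $W_2^\gamma(\TT^p)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:imq}]
Consider the uniform grid of $N=(m+1)^d$ points. Its power function is at most $Ce^{-cm}$, and the least eigenvalue $\lambda_{\min}$ of its Gram matrix is at least $e^{-Cm}$ \cite[Chapters~11 and~12]{We}. Put $\varrho=(\lambda_{\min}/N)^{1/2}$. On the $N$-dimensional span of the kernel sections, the maximum of $|f|$ over the grid is at least $\varrho\|f\|_{\cH_K}$. Hence $c_{N-1}\ge\varrho$, while $c_N\le Ce^{-cm}$. This gives $\log(1/c_n)\asymp n^{1/d}$ for large $n$.

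The grid values of functions in $\cK$ fill the cube $[-\varrho,\varrho]^N$. The kernel interpolants lie in an $N$-dimensional Euclidean unit ball, whose packing radius is at most $4M^{-1/N}$. Therefore
\[
\varrho M^{-1/N}\le\delta(M)\le Ce^{-cm}+CM^{-1/N}.
\]
Taking $m=\lceil(\log M)^{1/(d+1)}\rceil$ gives $\log(1/\delta(M))\asymp(\log M)^{1/(d+1)}$ for large $M$.
\end{proof}

The order of the metric entropy of the Gaussian ball is due to K\"uhn \cite{Ku}. We need the packing radius itself up to a constant factor, and we obtain it from a classical volume argument. The estimate for $c_n$ below is known \cite{CKS}; we include its short proof.

Let $(\varphi_j)$ be the real trigonometric system on $\TT^d$, indexed by $\ZZ^d$, or the normalized tensor Chebyshev system on a cube, indexed by $\NN_0^d$. Both are orthonormal for a probability measure and bounded by $B_0=2^{d/2}$. Put $\nu(\rho)=\#\{j:a_j\ge\rho\}$. From \eqref{eq:eta},
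\begin{equation}\label{eq:Phi}
\Phi(e^{-u})=\int_{-\infty}^u\nu(e^{-v})\,dv,\qquad\Phi(\rho/H)\ge\Phi(\rho)+\nu(\rho)\log H\quad(H\ge1).
\end{equation}

\begin{lemma}\label{lem:ell}
Let $(a_j\varphi_j)$ be an orthonormal basis of $\cH_K$. Suppose that for every small $\rho$ there is an integer $m\ge1$ with $m^d\le C\nu(\rho)$ and $\sum_{|j|_\infty>m}a_j^2\le\rho^2$. Then $c_n\asymp\tau_n$, and $\delta(M)\asymp\eta(M)$ for $M\ge2$.
\end{lemma}

\begin{proof}
Taking $V$ to be spanned by the $n$ basis functions with largest $a_j$ gives $c_n\le B_0\tau_n$. If $V$ has orthonormal basis $(v_i)_{i\le n}$, the supremum of $f(x)^2$ over $f\in\cK\cap V^\perp$ is $K(x,x)-\sum_iv_i(x)^2$. Its integral is at least $\tau_n^2$ by Ky Fan's maximum principle. So $c_n\ge\tau_n$.

Let $\rho<\eta(M)$. By volume comparison, the ellipsoid formed by the semiaxes $a_j>\rho$ contains at least $e^{\Phi(\rho)}>M$ points that are $\rho$-separated in $L^2$, and hence in the uniform norm. So $\delta(M)\ge\eta(M)$.

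For the converse let $\rho$ be small, and let $n$ be the number of indices with $|j|_\infty\le m$. Then $m^d\le n\le(3m)^d$. Let $U\subset\RR^n$ be the set of coefficient vectors of combinations of these $\varphi_j$ with uniform norm at most $1$. It lies in the Euclidean unit ball $B_2$.

These combinations are trigonometric polynomials of degree at most $m$ in each variable, after the cosine substitution in the Chebyshev case. By Bernstein's inequality, their uniform norm is at most $2^d$ times their maximum on an equispaced grid of $(7m)^d$ points. With independent standard Gaussian coefficients, each grid value is at most $B_0\sqrt n$ in modulus with probability at least $1/2$. By \v Sid\'ak's inequality \cite{Si}, the probability of all these events is at least the product of their probabilities. The Gaussian density is at most $1$, so
\[
\operatorname{vol}(2^dB_0\sqrt n\,U)\ge2^{-(7m)^d}\ge 2^{-7^dn}.
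\]
Since $\operatorname{vol}B_2\le(2\pi e/n)^{n/2}$, it follows that $\operatorname{vol}B_2\le C^n\operatorname{vol}U$.

Now take a $(2B_0+1)\rho$-separated subset of $\cK$. Truncation to $|j|_\infty\le m$ moves each point by at most $B_0\rho$, so the truncated points are $\rho$-separated. The translates of $\frac\rho2U$ around them have disjoint interiors. They lie in the ellipsoid with semiaxes $2\max\{a_j,\rho\}$. Their number is thus at most $C^ne^{\Phi(\rho)}$. As $n\le C\nu(\rho)$, \eqref{eq:Phi} bounds this by $e^{\Phi(\rho/H)}$ for a constant $H$. Choosing $\rho=H\eta(M)$ gives $\delta(M)\le(2B_0+1)H\eta(M)$ for large $M$.
\end{proof}

In both applications below, $\nu(\eta(M))\ge(\log M)^{1/3}\ge\log\log M$ for large $M$. Then \eqref{eq:Phi} gives $\eta(M\log M)\ge\eta(M)/e$. Consequently $\delta(W^2L^2\log W)$ and $\delta(W^2L^2\log(WL))$ both have order $\eta(W^2L^2)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
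Here $d=p$ and $a_j=e^{-b\|j\|}$. Counting lattice points gives $\nu(e^{-u})=\omega_p(u/b)^p+O(u^{p-1})$. So Lemma~\ref{lem:ell} applies at $\rho=e^{-u}$ with $m=\lceil2u/b\rceil$. By \eqref{eq:Phi},
\[
\Phi(e^{-u})=\frac{\omega_pu^{p+1}}{(p+1)b^p}+O(u^p),\qquad\text{so}\qquad\log\frac1{\eta(P^2)}=\kappa(\log P)^{\frac1{p+1}}+O(1).
\]
The $n$th lattice point, in order of norm, has norm $R=(n/\omega_p)^{1/p}+O(1)$. Summing over shells of a sufficiently large fixed thickness gives $\tau_n^2\asymp R^{p-1}e^{-2bR}$ for large $n$. Thus $\tau_n\asymp n^{(p-1)/(2p)}e^{-b(n/\omega_p)^{1/p}}$, and in particular $\tau_{W-C_0}\asymp\tau_W$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
Translate the cube to $[-\frac12,\frac12]^d$, and put $\varpi(x)=e^{-|x|^2/(2\varsigma^2)}$. The functions $e_\alpha(x)=a_\alpha\varpi(x)(4x)^\alpha$ satisfy $K(x,y)=\sum_\alpha e_\alpha(x)e_\alpha(y)$. By uniqueness of power series, they form an orthonormal basis of $\cH_K$. Let $T_\alpha$ be the tensor Chebyshev polynomials. We claim that the functions $f_\alpha(x)=a_\alpha\varpi(x)T_\alpha(2x)$ form a Riesz basis.

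By taking tensor products, it suffices to treat $d=1$. Write $k=j+2l$. The coefficient of $T_j(y)$ in $(2y)^k$ has modulus at most $2\binom kl$. The coefficient of $(2y)^j$ in $T_k(y)$ has modulus at most $\binom{j+l}l$. Put $q_{j,l}=\sqrt{j!\,k!}/(j+l)!$. Then $q_{j,l}^2=\prod_{i=1}^l\frac{j+l+i}{j+i}\in[1,4^l]$, and
\[
\binom kl\frac{a_k}{a_j}=\frac{q_{j,l}}{(4\varsigma)^{2l}\,l!},\qquad
\binom{j+l}l\frac{a_k}{a_j}=\frac1{q_{j,l}(4\varsigma)^{2l}\,l!}.
\]
The two mutually inverse triangular matrices relating $(e_k)$ and $(f_k)$ therefore have entries of modulus at most $2(8\varsigma^2)^{-l}/l!$ on the diagonal $k-j=2l$, and zeros elsewhere. These bounds are summable in $l$. So both matrices are bounded on $\ell^2$, which proves the claim.

Multiplication by $\varpi$ is thus an isomorphism from the RKHS with orthonormal basis $(a_\alpha\varphi_\alpha)$ onto $\cH_K$. It changes uniform norms by bounded factors. So $c_n$ and $\delta(M)$ have the same order in the two spaces.

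From $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$ we get $\log(1/a_\alpha)=\frac12|\alpha|\log|\alpha|+O(|\alpha|)$. Hence
\begin{equation}\label{eq:count}
\nu(e^{-u})\sim\frac1{d!}\Bigl(\frac{2u}{\log u}\Bigr)^d,\qquad\Phi(e^{-u})\sim\frac{2^du^{d+1}}{(d+1)!\,(\log u)^d}.
\end{equation}
For $m=\lceil4u/\log u\rceil$ we have $\sum_{|\alpha|>m}a_\alpha^2\le e^{-(4-o(1))u}$. So Lemma~\ref{lem:ell} applies, and gives the bounds in terms of $\tau$ and $\eta$.

If $\Phi(e^{-u})=2\log P$, then $\log u\sim(\log\log P)/(d+1)$, and \eqref{eq:count} gives
\[
u\sim\kappa_d(\log P)^{1/(d+1)}(\log\log P)^{d/(d+1)}.
\]
Finally, let $e^{-u}$ be the $(n+1)$st largest $a_\alpha$. With $m$ as above, $e^{-2u}\le\tau_n^2\le((m+1)^d+1)e^{-2u}$ for large $n$. So $\log(1/\tau_n)\sim u$, and \eqref{eq:count} gives $u\sim(d!\,n)^{1/d}(\log n)/(2d)$.
\end{proof}

\end{document}
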